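\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Shifted SR1 SQCQP Method: Superlinear Convergence under Quadratic Growth and the Optimal Deterministic Order for Arbitrarily Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Shifted SR1 SQCQP Method}
\institute{}
\maketitle

\begin{abstract}
Sequential quadratically constrained quadratic programming (SQCQP) with exact Hessians converges superlinearly on a broad class of degenerate problems. We show that this property does not require Hessian evaluations. Each function receives its own symmetric rank-one (SR1) matrix, shifted by a multiple of the step length, and each iteration evaluates exact values and gradients at one point. The Hessians are assumed to be bounded and Lipschitz with known constants. For finitely many constraints, a descent variant uses stationary points of its subproblems and decreases the exact $L_1$ merit function at every full step. It converges Q-superlinearly to any accumulation point, interior to the domain, at which the merit function grows quadratically. A relaxation variant solves its subproblems globally over a compact convex set and allows infinitely many constraints. It needs only quadratic growth of the larger of the objective gap and the constraint violation, so multipliers need not exist. Neither result assumes a constraint qualification, a Dennis--Mor\'e condition, or independent steps. In $n$ variables, both variants have R-order at least $\omega_n$, the positive root of $t^{n+1}=t^n+\frac12$. When the number of constraints is unrestricted, this order is optimal among all deterministic first-order methods: the worst-case number of evaluations for accuracy $\varepsilon$ is $\ln\ln(1/\varepsilon)/\ln\omega_n+O(1)$.
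\end{abstract}

\section{Introduction}\label{sec:introduction}

Nonlinear programs that come from robust design, semi-infinite constraints, or redundant modelling are often degenerate. The active gradients may be dependent, and the multipliers may be nonunique or absent. Even when the objective grows quadratically on the feasible set, no single Lagrangian need have positive curvature in all critical directions \cite{anitescu2000}. The usual local theory of sequential quadratic programming (SQP) does not cover this situation. Stabilized SQP \cite{wright1998,hager1999} and its quasi-Newton version \cite{fernandez2013} tolerate dependent gradients, but these analyses impose second-order sufficiency at one multiplier and start close to it.

Sequential quadratically constrained quadratic programming (SQCQP) keeps a quadratic model of every constraint and therefore does not have to select a multiplier. For convex programs it converges globally and avoids the Maratos effect \cite{fukushima2003,solodov2004}. Anitescu \cite{anitescu2002} proved local superlinear convergence for nonconvex programs under the Mangasarian--Fromovitz constraint qualification (MFCQ) and quadratic growth. His theorem uses the exact Hessian of every function. Fern\'andez and Solodov \cite{fernandez2008} gave a Dennis--Mor\'e-type condition for approximate Hessians under stronger regularity.

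Tiwari and Ansary \cite{tiwari2026} recently asked whether all constraint Hessians can be learned from gradient differences without losing the local advantages of SQCQP. They proposed one safeguarded symmetric rank-one (SR1) matrix per constraint. Their local analysis assumes that each matrix becomes accurate along the steps, and it yields no convergence rate. This assumption is a known difficulty for SR1. The classical results require uniformly independent steps \cite{conn1991}, or give multistep rates under hypotheses on the generated matrices \cite{khalfan1993}. With many constraints there is a further difficulty, since one sequence of steps must train all the matrices.

Progress has been made when there is only one matrix to learn. Rodomanov and Nesterov \cite{rodomanov2021} introduced a correction that keeps a quasi-Newton matrix above the Hessian. Ye, Lin, Chang, and Zhang \cite{ye2023} obtained explicit superlinear rates for a corrected SR1 method on strongly convex functions. Wang, Fadili, and Ochs \cite{wang2024} obtained global rates for regularized and restarted SR1 methods applied to the sum of one smooth and one known nonsmooth function. For nonsingular equations, Griewank, Schlenkrich, and Walther \cite{griewank2006} reached the secant order, the positive root of $t^{n+1}=t^n+1$, without assuming independent steps. These works do not learn the curvature of constraints.

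We answer the question of \cite{tiwari2026} affirmatively for exact gradients and a shifted SR1 update, given bounds on the Hessians and on their Lipschitz constants. Let $\omega_n>1$ be defined by
\begin{equation}\label{eq:omega}
\omega_n^{\,n+1}=\omega_n^{\,n}+\tfrac12 .
\end{equation}
Thus $\omega_1\approx1.366$, $\omega_2\approx1.297$, and $\omega_n-1\sim(\ln n)/n$. There are three results.
\begin{enumerate}
\item For finitely many constraints, a descent method without line search has only stationary accumulation points. It converges Q-superlinearly, with R-order at least $\omega_n$, if the $L_1$ merit function grows quadratically at an accumulation point interior to the domain (Theorem~\ref{thm:descent}). For a large penalty, this growth follows from the hypotheses of \cite{anitescu2002}.
\item A relaxation method with globally solved subproblems has the same rate for an arbitrary family of constraints on a compact convex domain. Its growth condition does not imply the existence of multipliers (Theorem~\ref{thm:relaxation}).
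\item Under the latter condition, no deterministic first-order method can guarantee a higher order when the number of constraints is unrestricted. This determines the worst-case evaluation count up to an additive constant (Theorem~\ref{thm:lower} and Corollary~\ref{cor:complexity}). With exact Hessians the corresponding order is $3/2$.
\end{enumerate}

The shift, the restart, and the trace estimate follow the ideas of \cite{rodomanov2021,ye2023,wang2024}. The cubic term comes from \cite{nesterov2006}, the accumulation of lower models from \cite{kelley1960,piyavskii1972}, and the resisting-oracle argument from \cite{nemirovski1983}. Double-logarithmic lower bounds for unconstrained second-order methods appear in \cite{arjevani2019}. The main new observation is that the errors of all the SR1 matrices lie below one matrix that depends only on the steps. This follows from the classical monotonicity of Schur complements \cite{anderson1975}, and the determinant of that matrix yields the order~\eqref{eq:omega}.

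Section~\ref{sec:preliminaries} states the problem and the growth conditions, and Section~\ref{sec:algorithm} describes the method. The rates are proved in Section~\ref{sec:convergence} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open.

\section{Preliminaries and Problem Formulation}\label{sec:preliminaries}

Let $X\subset\mathbb R^n$ be nonempty, closed, and convex. The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in X}\ f(x)\qquad\mathrm{s.\ t.}\qquad g_j(x)\le0,\quad j\in J,
\end{equation}
where $J$ may be infinite. An equality $h(x)=0$ is represented by the two functions $h$ and $-h$. We write $g_0=f$ and $J_0=\{0\}\cup J$. Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, $B(x,\Delta)$ is a closed ball, and $N_X(x)$ is the normal cone.

For finite $J$ and a fixed penalty $\rho>0$, define
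\[
\Phi(x)=f(x)+\rho\sum_{j\in J}[g_j(x)]^+,\qquad
\mathcal L(x,\lambda)=\sum_{j\in J_0}\lambda_jg_j(x).
\]
Then $\Phi(x)=\max_{\lambda\in P}\mathcal L(x,\lambda)$, where $P=\{1\}\times[0,\rho]^J$.

\begin{definition}[Stationarity]
For $x\in X$ and $\lambda\in P$, let
\[
\mathcal R(x,\lambda)=\operatorname{dist}\bigl(-\nabla_x\mathcal L(x,\lambda),N_X(x)\bigr)^2+\Phi(x)-\mathcal L(x,\lambda).
\]
The point $x$ is stationary if $\mathcal R(x,\lambda)=0$ for some $\lambda\in P$.
\end{definition}

This is first-order stationarity of $\Phi$ on $X$. A feasible stationary point is a Karush--Kuhn--Tucker (KKT) point. For arbitrary $J$, when \eqref{eq:problem} has a finite optimal value $f^*$, put
\[
\Psi(x)=\max\Bigl\{0,\ f(x)-f^*,\ \sup_{j\in J}g_j(x)\Bigr\}.
\]
For continuous data, $\Psi$ is lower semicontinuous and its zeros in $X$ are the solutions. The method does not use $f^*$.

\begin{definition}[Quadratic growth]
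We consider two conditions on a point $x^*$, each with a constant $\mu>0$.
\begin{enumerate}
\item[(Q1)] $J$ is finite, $x^*\in\operatorname{int}X$, and $\Phi(x)\ge\Phi(x^*)+\mu\|x-x^*\|^2$ for all $x$ near $x^*$.
\item[(Q2)] $x^*$ solves \eqref{eq:problem}, and $\Psi(x)\ge\mu\|x-x^*\|^2$ for all $x\in X$.
\end{enumerate}
\end{definition}

Suppose that $J$ is finite, MFCQ holds before the equalities are split, and $f$ grows quadratically on the feasible set. MFCQ bounds the distance to the feasible set by a multiple of the violation. Hence (Q1) holds for large $\rho$, and (Q2) holds when $X$ is a small ball about $x^*$.

Neither condition requires a constraint qualification. Condition (Q1) holds for large $\rho$ under the classical second-order sufficient condition at a KKT multiplier, and (Q2) holds locally under the Fritz John form of that condition, in which the multiplier may depend on the critical direction \cite{bonnans2000}. For example, consider minimizing $x_1$ over the unit disc subject to $x_1^2-x_2\le0$ and $x_1^2+x_2\le0$. There is no KKT multiplier, but $\Psi(x)\ge x_1^2+|x_2|\ge\|x\|^2$. These comparisons are not used in the proofs.

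\begin{definition}[Rates and first-order methods]
Let $e_k=\|x^k-x^*\|$. Convergence is Q-superlinear if $e_{k+1}/e_k\to0$. We say that it has R-order at least $\omega$ if $e_k\le\exp(-c\,\omega^k)$ for some $c>0$ and all large $k$. An \emph{evaluation} at $x$ returns $(g_j(x),\nabla g_j(x))$ for all $j\in J_0$. A \emph{deterministic first-order method} selects each evaluation point as an arbitrary function of $X$, $J$, and all earlier answers.
\end{definition}

\section{Proposed Shifted SR1 SQCQP Method}\label{sec:algorithm}

The method takes as input a bound $M$ on the Hessians, a Lipschitz constant $L$ for them, and a sign $\sigma$. The choice $\sigma=+1$ produces upper models, and $\sigma=-1$ produces lower models. For each $j\in J_0$ a symmetric matrix is stored, starting from $C_j^0=\sigma MI$. With $d=x-x^k$, the model of $g_j$ is
\begin{equation}\label{eq:model}
m_j^k(x)=g_j(x^k)+\nabla g_j(x^k)^\top d+\frac12d^\top C_j^kd+\frac{\sigma L}{3}\|d\|^3 .
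\end{equation}

After a step, set
\[
s^k=x^{k+1}-x^k,\qquad r_k=\|s^k\|,\qquad\delta_k=Lr_k .
\]
The SR1 formula is applied between two shifts:
\begin{equation}\label{eq:sr1}
\begin{aligned}
\widetilde C_j^k&=C_j^k+\tfrac12\sigma\delta_kI,\\
v_j^k&=\nabla g_j(x^{k+1})-\nabla g_j(x^k)-\widetilde C_j^ks^k,\\
C_j^{k+1}&=\widetilde C_j^k+\frac{v_j^k(v_j^k)^\top}{(v_j^k)^\top s^k}+\tfrac12\sigma\delta_kI .
\end{aligned}
\end{equation}
The fraction is omitted when $v_j^k=0$. Lemma~\ref{lem:common} shows that its denominator is nonzero otherwise, so no skipping test is needed. When the sum of the $\delta_k$ since the last restart exceeds $M$, all matrices are restarted at $\sigma MI$.

In the \emph{descent variant}, $\sigma=+1$ and $J$ is finite. The subproblem is
\begin{equation}\label{eq:descent_sub}
\min_{x\in X}\ \Phi_k(x):=m_0^k(x)+\rho\sum_{j\in J}[m_j^k(x)]^+ .
\end{equation}
Any stationary point that does not increase the model is acceptable. Precisely, $x^{k+1}\in X$ and $\lambda^k\in P$ must satisfy
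\begin{equation}\label{eq:accept}
\begin{gathered}
\sum_{j\in J_0}\lambda_j^km_j^k(x^{k+1})=\Phi_k(x^{k+1})\le\Phi(x^k),\\
-\sum_{j\in J_0}\lambda_j^k\nabla m_j^k(x^{k+1})\in N_X(x^{k+1}).
\end{gathered}
\end{equation}
Such a pair exists, because $\Phi_k$ is coercive and $\Phi_k(x^k)=\Phi(x^k)$.

In the \emph{relaxation variant}, $\sigma=-1$, $X$ is compact, and $J$ is arbitrary. A set $\mathcal I_k\subset\{0,\ldots,k\}$ containing $k$ specifies which models are retained. The point $x^{k+1}$ is a global solution of
\begin{equation}\label{eq:relax_sub}
\min_{x\in X}\ \max_{i\in\mathcal I_k}m_0^i(x)\qquad\mathrm{s.\ t.}\qquad m_j^i(x)\le0,\quad j\in J,\ i\in\mathcal I_k .
\end{equation}
By compactness, a solution exists whenever this subproblem is feasible.

Both subproblems can be written as quadratically constrained quadratic programs over $X$, since $\|d\|^3=ab$ when $a\ge0$ and $a^2=b=\|d\|^2$. If all $g_j$ are convex, Lemma~\ref{lem:common} shows that \eqref{eq:descent_sub} is convex. The analysis counts evaluations and does not bound the work of solving subproblems.

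\begin{algorithm}[ht]
\caption{Shifted SR1 SQCQP}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in X$; $M,L>0$; $\sigma\in\{+1,-1\}$; $\rho>0$ if $\sigma=+1$.
\State Evaluate at $x^0$; set $C_j^0\gets\sigma MI$ for $j\in J_0$, and $\pi\gets0$
\For{$k=0,1,\ldots$}
\State Obtain $x^{k+1}$ from \eqref{eq:accept} if $\sigma=+1$, and from \eqref{eq:relax_sub} if $\sigma=-1$
\State Stop if the subproblem is infeasible or $x^{k+1}=x^k$
\State Evaluate at $x^{k+1}$ and set $\pi\gets\pi+\delta_k$
\If{$\pi\le M$}
\State Compute $C_j^{k+1}$ from \eqref{eq:sr1} for $j\in J_0$
\Else
\State $C_j^{k+1}\gets\sigma MI$ for $j\in J_0$, and $\pi\gets0$ \Comment{Restart at step $k$}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}

The following assumption is in force throughout this section.

\begin{assumption}[Smoothness]\label{ass:smooth}
Each $g_j$, $j\in J_0$, is twice continuously differentiable near $X$. For all $x,y\in X$,
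\[
\|\nabla^2g_j(x)\|\le M,\qquad\|\nabla^2g_j(x)-\nabla^2g_j(y)\|\le L\|x-y\| .
\]
\end{assumption}

\subsection{A Common Bound for All Curvature Errors}

For $A\succeq0$ and $s\ne0$, let
\[
\mathcal S_s(A)=A-\frac{Ass^\top A}{s^\top As},
\]
with $\mathcal S_s(A)=A$ if $As=0$. For every vector $z$,
\[
z^\top\mathcal S_s(A)z=\min_{t\in\mathbb R}\,(z+ts)^\top A(z+ts).
\]
Consequently,
\begin{equation}\label{eq:monotone}
0\preceq A\preceq A'\quad\Longrightarrow\quad0\preceq\mathcal S_s(A)\preceq\mathcal S_s(A')\preceq A' .
\end{equation}

We introduce matrices that are used only in the analysis. Starting from $U_0=2MI$, define
\[
W_k=U_k+\delta_kI,\qquad
u_k=\frac{(s^k)^\top W_ks^k}{r_k^2},\qquad
U_k^+=\mathcal S_{s^k}(W_k)+\delta_kI .
\]
Set $U_{k+1}=2MI$ if step $k$ causes a restart, and $U_{k+1}=U_k^+$ otherwise.

\begin{lemma}[Common error bound]\label{lem:common}
The update \eqref{eq:sr1} is well defined. For all $k$ and all $j\in J_0$,
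\begin{equation}\label{eq:sandwich}
0\preceq\sigma\bigl(C_j^k-\nabla^2g_j(x^k)\bigr)\preceq U_k\preceq4MI .
\end{equation}
For $x\in X$ and $d=x-x^k$,
\begin{equation}\label{eq:value_error}
\frac L6\|d\|^3\le\sigma\bigl(m_j^k(x)-g_j(x)\bigr)\le\frac12d^\top\bigl(U_k+L\|d\|I\bigr)d ,
\end{equation}
and at $x=x^{k+1}$ the right-hand side equals $\frac12u_kr_k^2$. Moreover,
\begin{equation}\label{eq:gradient_error}
\|\nabla m_j^k(x^{k+1})-\nabla g_j(x^{k+1})\|^2\le4(4M+\delta_k)\,u_kr_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $U_k^+\preceq U_k+2\delta_kI$, the restart rule gives $U_k\preceq4MI$. The other inequalities in \eqref{eq:sandwich} hold initially and after every restart. Suppose that they hold at $k$, and put
\[
H_j=\int_0^1\nabla^2g_j(x^k+ts^k)\,dt,\qquad E_j=\sigma(\widetilde C_j^k-H_j).
\]
The matrix $H_j$ is within $\delta_k/2$ of the Hessian at either end of the step. Hence $0\preceq E_j\preceq W_k$. Also $v_j^k=-\sigma E_js^k$, so $(v_j^k)^\top s^k=0$ implies $v_j^k=0$. If there is no restart, substitution into \eqref{eq:sr1} gives
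\[
\sigma\bigl(C_j^{k+1}-\nabla^2g_j(x^{k+1})\bigr)
=\mathcal S_{s^k}(E_j)+\Bigl[\tfrac12\delta_kI+\sigma\bigl(H_j-\nabla^2g_j(x^{k+1})\bigr)\Bigr].
\]
The bracket lies between $0$ and $\delta_kI$. Thus \eqref{eq:monotone} proves \eqref{eq:sandwich} at $k+1$.

The second-order Taylor remainder of $g_j$ has absolute value at most $L\|d\|^3/6$. Together with \eqref{eq:sandwich}, this gives \eqref{eq:value_error}.

The gradient difference in \eqref{eq:gradient_error} equals $\sigma(E_j+\frac12\delta_kI)s^k$. We have
\[
\|E_js^k\|^2\le\|E_j\|\,(s^k)^\top E_js^k\le(4M+\delta_k)u_kr_k^2 .
\]
The same bound holds for $\delta_k^2r_k^2$, because $\delta_k\le u_k$. The triangle inequality completes the proof.\qed
\end{proof}

Thus the single number $u_k$ controls every model at the new iterate. The next lemma bounds these numbers for arbitrary step directions.

\begin{lemma}[Trace and determinant estimates]\label{lem:potential}
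Let $a\le b$, and suppose that none of the steps $a,\ldots,b-1$ causes a restart. Then
\begin{equation}\label{eq:trace}
\sum_{k=a}^bu_k\le4nM+2n\sum_{k=a}^b\delta_k .
\end{equation}
Suppose also that step $b$ causes no restart, $b\ge a+n$, and $\delta_a\ge\cdots\ge\delta_{b+1}$. Then
\begin{equation}\label{eq:determinant}
\prod_{k=a}^bu_k\le3^{n(b-a+1)}(4M+\delta_a)^n\prod_{k=a}^{b-n}\delta_k .
\end{equation}
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|W_ks^k\|^2/(s^k)^\top W_ks^k\ge u_k$. Therefore
\[
0\le\operatorname{tr}U_k^+\le\operatorname{tr}U_k+2n\delta_k-u_k .
\]
Summation proves \eqref{eq:trace}.

For the second claim, fix $a\le k\le b$ and use an orthonormal basis that begins with $s^k/r_k$. In this basis $\mathcal S_{s^k}(W_k)=\operatorname{diag}(0,\Sigma)$, where $\Sigma$ is the Schur complement of the leading entry $u_k$ of $W_k$. Hence $\det W_k=u_k\det\Sigma$, with $\det\Sigma=1$ if $n=1$. Since $W_k\succeq\delta_kI$, \eqref{eq:monotone} gives $\Sigma\succeq\delta_kI$. Now
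\begin{equation}\label{eq:W}
W_{k+1}=\mathcal S_{s^k}(W_k)+(\delta_k+\delta_{k+1})I,
\end{equation}
and so
\[
\det W_{k+1}\le2\delta_k\,3^{n-1}\det\Sigma\le3^n\frac{\delta_k}{u_k}\det W_k .
\]
Multiplying these inequalities yields
\begin{equation}\label{eq:det_ratio}
\prod_{k=a}^bu_k\le3^{n(b-a+1)}\frac{\det W_a}{\det W_{b+1}}\prod_{k=a}^b\delta_k .
\end{equation}

Let $\theta_1\le\cdots\le\theta_n$ denote ordered eigenvalues. By \eqref{eq:W}, $W_{k+1}$ dominates both $\delta_kI$ and a rank-one modification of $W_k$. Interlacing gives
\[
\theta_1(W_{k+1})\ge\delta_k,\qquad\theta_{i+1}(W_{k+1})\ge\theta_i(W_k)\quad(1\le i<n).
\]
Thus $\theta_i(W_{b+1})\ge\delta_{b+1-i}$, and $\det W_{b+1}\ge\delta_{b-n+1}\cdots\delta_b$. Inserting this bound and $\det W_a\le(4M+\delta_a)^n$ into \eqref{eq:det_ratio} proves \eqref{eq:determinant}.\qed
\end{proof}

\subsection{From Model Accuracy to the Order of Convergence}

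Both variants will be reduced to the following proposition.

\begin{proposition}[Rate criterion]\label{prop:rate}
Let $0<\gamma\le M$ and $\Delta=\gamma/(600nL)$. Suppose that Algorithm~\ref{alg:main} does not stop and that, for some $x^*$ and all $k\ge k_1$,
\begin{equation}\label{eq:criterion}
e_k\le\Delta,\qquad\gamma e_{k+1}^2\le u_kr_k^2 .
\end{equation}
\begin{enumerate}
\item[(i)] There are finitely many restarts, $\sum_ku_k<\infty$, and $x^k\to x^*$ Q-superlinearly.
\item[(ii)] Choose $k_0\ge k_1$ so that each step $k\ge k_0$ has $u_k\le\gamma/16$ and causes no restart. There is an integer $K$, depending only on $n,M,L,\gamma$, such that
\[
e_{k_0+i}\le\exp\bigl(-\omega_n^{\,i-K}\bigr)\qquad\text{for all }i\ge K .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Call a step $k\ge k_1$ \emph{regular} if $u_k\le\gamma/16$. For such a step, $e_{k+1}\le r_k/4\le(e_k+e_{k+1})/4$. It follows that
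\begin{equation}\label{eq:regular}
e_{k+1}\le\frac{e_k}3,\qquad\frac23e_k\le r_k\le\frac43e_k,\qquad e_{k+1}^2\le\frac{2u_k}{\gamma}e_k^2 .
\end{equation}
In particular, $e_k>0$. Every step $k\ge k_1$ has length at most $2\Delta$. By \eqref{eq:regular}, every run of consecutive regular steps also has total length at most $2\Delta$.

(i) Let $k_1\le a\le b$, with no restart at steps $a,\ldots,b-1$. Then $\sum_{k=a}^b\delta_k\le M+2L\Delta\le2M$, and \eqref{eq:trace} gives
\begin{equation}\label{eq:sum_u}
\sum_{k=a}^bu_k\le8nM .
\end{equation}
At most $N=128nM/\gamma$ of these steps are irregular, and the others form at most $N+1$ runs. Therefore
\[
\sum_{k=a}^b\delta_k\le2L\Delta(2N+1)\le\frac{514\,nML\Delta}{\gamma}\le M .
\]
If step $a-1$ caused a restart, this shows that step $b$ does not. Hence at most one step $k\ge k_1$ causes a restart. Taking $a$ beyond the last restart and letting $b\to\infty$ in \eqref{eq:sum_u} gives $\sum_ku_k<\infty$. All sufficiently late steps are therefore regular, and \eqref{eq:regular} gives $e_{k+1}/e_k\to0$.

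(ii) Renumber so that $k_0=0$. By \eqref{eq:regular}, $r_{k+1}\le\frac49e_k\le r_k$, so \eqref{eq:determinant} applies. For $b\ge n$, it gives
\[
e_{b+1}^2\le e_0^2\prod_{k=0}^b\frac{2u_k}{\gamma}
\le\Delta^2\Bigl(\frac{2\cdot3^n}{\gamma}\Bigr)^{b+1}(5M)^n\prod_{k=0}^{b-n}(2Le_k).
\]
Put $\alpha_k=-\ln e_k$. For a constant $B\ge0$ depending only on $n,M,L,\gamma$, we obtain
\[
2\alpha_{b+1}\ge\sum_{k=0}^{b-n}\alpha_k-B(b+1).
\]
Define $S_b=\sum_{k=0}^b(\alpha_k-B)-(n+2)B$. The preceding inequality becomes
\begin{equation}\label{eq:recurrence}
S_{b+1}-S_b=\alpha_{b+1}-B\ge\tfrac12S_{b-n},\qquad b\ge n .
\end{equation}
Since $\alpha_k\ge k\ln3-\ln\Delta$, there is an index $b_0$, depending only on the same constants, such that $S_b\ge1$ for $b\ge b_0$. Thus $S_b\ge\omega_n^{\,b-b_0-n}$ for $b_0\le b\le b_0+n$. By \eqref{eq:omega} and \eqref{eq:recurrence}, this inequality extends inductively to all $b\ge b_0$. Applying \eqref{eq:recurrence} once more,
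\[
\alpha_{b+1}\ge\tfrac12\omega_n^{\,b-b_0-2n},\qquad b\ge b_0+n,
\]
which proves the claim.\qed
\end{proof}

\begin{remark}[Directional curvature consistency]
By \eqref{eq:sandwich} and part (i),
\[
\sup_{j\in J_0}\bigl\|\bigl(C_j^k-\nabla^2g_j(x^k)\bigr)s^k\bigr\|\le\sqrt{4Mu_k}\,\|s^k\|=o(\|s^k\|).
\]
The property assumed in \cite{tiwari2026} is therefore a consequence of the shifted update whenever \eqref{eq:criterion} holds, uniformly over the constraints.
\end{remark}

\subsection{Global and Local Convergence of the Descent Variant}

The next lemma is a quantitative form of the isolation of stationary points under quadratic growth; compare \cite{anitescu2000}.

\begin{lemma}[Error bound]\label{lem:error_bound}
If $x^*$ satisfies (Q1), there are $\kappa,\eta>0$ such that
\[
\|x-x^*\|^2\le\kappa\,\mathcal R(x,\lambda)\qquad\text{for all }x\in B(x^*,\eta),\ \lambda\in P .
\]
\end{lemma}

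\begin{proof}
Otherwise there are $y^i=x^*+t_id^i$ and $\nu^i\in P$ with $\|d^i\|=1$, $t_i\downarrow0$, and
\[
\|\nabla_x\mathcal L(y^i,\nu^i)\|=o(t_i),\qquad\Phi(y^i)-\mathcal L(y^i,\nu^i)=o(t_i^2).
\]
Pass to a subsequence with $d^i\to d$ and $\nu^i\to\nu$. Then $\nabla_x\mathcal L(x^*,\nu)=0$ and $\mathcal L(x^*,\nu)=\Phi(x^*)$. Put $q=d^\top\nabla_{xx}^2\mathcal L(x^*,\nu)d$. Expanding $\mathcal L(\cdot,\nu^i)$ about $y^i$ gives
\[
\Phi(x^*)\ge\mathcal L(x^*,\nu^i)=\Phi(y^i)+\tfrac12qt_i^2+o(t_i^2).
\]
Hence $q\le-2\mu$ by (Q1).

Since $P$ is a box, $2\nu^i-\nu\in P$ for large $i$. Thus $2\mathcal L(y^i,\nu^i)-\mathcal L(y^i,\nu)\le\Phi(y^i)$. Expanding $\mathcal L(\cdot,\nu)$ about $x^*$ now gives
\[
\Phi(x^*)+\tfrac12qt_i^2+o(t_i^2)=\mathcal L(y^i,\nu)\ge\Phi(y^i)-o(t_i^2).
\]
Hence $q\ge2\mu$, a contradiction.\qed
\end{proof}

\begin{theorem}[Monotone superlinear convergence]\label{thm:descent}
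Let Assumption~\ref{ass:smooth} hold, let $J$ be finite, and let $f$ be bounded below on $X$. From any $x^0\in X$, the descent variant satisfies
\begin{equation}\label{eq:decrease}
\Phi(x^{k+1})\le\Phi(x^k)-\frac L6\|x^{k+1}-x^k\|^3 .
\end{equation}
Either it stops at a stationary point, or $\mathcal R(x^{k+1},\lambda^k)\to0$ and every accumulation point is stationary. In the latter case, if an accumulation point $x^*$ satisfies (Q1), then the whole sequence converges to $x^*$ Q-superlinearly and with R-order at least $\omega_n$.
\end{theorem}

\begin{proof}
By \eqref{eq:value_error}, $\Phi(x^{k+1})+\frac L6r_k^3\le\Phi_k(x^{k+1})$. Together with \eqref{eq:accept}, this proves \eqref{eq:decrease}. If $x^{k+1}=x^k$, then \eqref{eq:accept} states that $\mathcal R(x^k,\lambda^k)=0$.

Suppose that the method does not stop. Then $\sum_kr_k^3<\infty$, so $r_k\to0$, and $u_k\le4M+\delta_k$ is bounded. Put $w=1+\rho|J|$. From \eqref{eq:accept} and \eqref{eq:value_error},
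\[
\Phi(x^{k+1})\le\sum_{j\in J_0}\lambda_j^km_j^k(x^{k+1})\le\mathcal L(x^{k+1},\lambda^k)+\tfrac12wu_kr_k^2 .
\]
By \eqref{eq:accept} and \eqref{eq:gradient_error}, the squared distance in the definition of $\mathcal R(x^{k+1},\lambda^k)$ is at most $4w^2(4M+\delta_k)u_kr_k^2$. Consequently, for a constant $A>0$,
\begin{equation}\label{eq:residual}
\mathcal R(x^{k+1},\lambda^k)\le Au_kr_k^2\longrightarrow0 .
\end{equation}
Since $P$ is compact and $N_X$ has a closed graph, every accumulation point is stationary.

Let an accumulation point $x^*$ satisfy (Q1), and take $\kappa,\eta$ from Lemma~\ref{lem:error_bound}. For all large $k$, we have $r_k\le\eta/2$ and $\kappa Au_kr_k^2\le\eta^2/4$. If $e_k\le\eta/2$ at such an index, then $e_{k+1}\le\eta$, and the lemma gives
\[
e_{k+1}^2\le\kappa Au_kr_k^2\le\eta^2/4 .
\]
Such an index exists, so these inequalities hold for all later $k$ by induction. In particular, $e_k\to0$ by \eqref{eq:residual}. Proposition~\ref{prop:rate} applies with $\gamma=\min\{M,1/(\kappa A)\}$.\qed
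\end{proof}

Inequality \eqref{eq:decrease} holds for the full step at every iteration, so the Maratos effect does not occur.

\subsection{Arbitrarily Many Constraints without Multipliers}

\begin{theorem}[Convergence of the relaxation variant]\label{thm:relaxation}
Let Assumption~\ref{ass:smooth} hold, let $X$ be compact, and let $J$ be arbitrary. Start the relaxation variant from any $x^0\in X$.
\begin{enumerate}
\item[(i)] Let $\mathcal I_k=\{0,\ldots,k\}$. If \eqref{eq:problem} is infeasible, an infeasible subproblem is reached after finitely many steps. If it is feasible, either the method stops at a global solution or every accumulation point is a global solution.
\item[(ii)] Let $x^*$ satisfy (Q2), and put $\gamma=\min\{2\mu,M\}$. Suppose that $\mathcal I_k=\{0,\ldots,k\}$ for all $k$, or that $X\subset B(x^*,\gamma/(600nL))$. Then the method stops at $x^*$, or converges to $x^*$ Q-superlinearly and with R-order at least $\omega_n$.
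\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:value_error}, $m_j^i\le g_j$ on $X$. Hence \eqref{eq:relax_sub} is a relaxation of \eqref{eq:problem}. If \eqref{eq:problem} is feasible, then so is the subproblem, and
\begin{equation}\label{eq:relaxed}
m_0^i(x^{k+1})\le f^*,\qquad m_j^i(x^{k+1})\le0\qquad(j\in J,\ i\in\mathcal I_k).
\end{equation}
Since $m_j^k(x^k)=g_j(x^k)$, a zero step can occur only at a feasible point, which is then optimal by \eqref{eq:relaxed}.

(i) Suppose that the method does not stop. Put
\[
A=2M+\tfrac L2\operatorname{diam}X,\qquad h_k=\min_{i\le k}\|x^{k+1}-x^i\| .
\]
Then $h_k\to0$, because otherwise $X$ would contain an infinite uniformly separated set. Applying \eqref{eq:value_error} at the nearest earlier iterate gives $\sup_{j\in J}g_j(x^{k+1})\le Ah_k^2$. Every accumulation point is therefore feasible, and one exists by compactness. This proves the assertion for infeasible problems. For feasible problems, \eqref{eq:relaxed} gives in the same way $\Psi(x^{k+1})\le Ah_k^2$, and lower semicontinuity of $\Psi$ completes the proof.

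(ii) The solution is unique by (Q2). Suppose that the method does not stop. In the first case $x^k\to x^*$ by (i). Thus, in both cases, $e_k\le\gamma/(600nL)$ for all large $k$. Combining (Q2), \eqref{eq:relaxed} with $i=k$, and \eqref{eq:value_error} gives
\begin{equation}\label{eq:one_step}
\mu e_{k+1}^2\le\Psi(x^{k+1})\le\tfrac12u_kr_k^2 .
\end{equation}
Proposition~\ref{prop:rate} now applies.\qed
\end{proof}

The second case of (ii) permits $\mathcal I_k=\{k\}$, so that only the current models are stored. It covers local solutions, with $X$ acting as a fixed trust region. Its radius does not depend on the number of constraints, and the initial matrices need not be accurate.

\section{Optimality of the Convergence Order}\label{sec:lower}

The hard problem consists of squared distances to the leaves of a tree of nested clusters. After each query, one branch is selected. The constraints on the other branches are relaxed by a perturbation that was invisible at all earlier queries.

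\begin{theorem}[Lower bound]\label{thm:lower}
For each $n\ge1$ there is a constant $K_n$ with the following property. For every deterministic first-order method there is a problem \eqref{eq:problem}, with $X=B(0,1)$, $f\equiv0$, and infinite $J$, such that:
\begin{enumerate}
\item[(a)] for $j\in J$, $g_j\in C^\infty(\mathbb R^n)$, $I\preceq\nabla^2g_j\preceq3I$, and $\nabla^2g_j$ is $1$-Lipschitz;
\item[(b)] the solution $x^*$ satisfies (Q2) with $\mu=1$;
\item[(c)] the evaluation points $z^1,z^2,\ldots$ satisfy $\|z^k-x^*\|\ge\exp(-K_n\omega_n^{\,k})$ for all $k$.
\end{enumerate}
For every $T$, the same holds for $k\le T$ on a problem with $(2n)^T$ constraints. If evaluations also return all Hessians, these statements hold with $3/2$ in place of $\omega_n$.
\end{theorem}

\begin{proof}
\emph{Scales and centres.} Let $\psi(t)=t^2/(1+t^2)$. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,\frac12)$ and vanishes outside $B(0,1)$. The derivatives of $\psi$ are bounded. We can therefore choose $\kappa\in(0,1]$ so that the second and third derivatives of $\kappa\chi(y)$ and of $\kappa\psi(\nu^\top y+a)\chi(y)$ have norm at most $1$, for all unit vectors $\nu$ and all $a\in\mathbb R$. Define $\beta>0$ and $t_k$ by
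\begin{equation}\label{eq:scales}
\beta^2=\frac{\kappa}{2048\,n^{3/2}},\qquad t_k=1\ \ (k\le0),\qquad t_k=\beta\,t_{k-1}\sqrt{t_{k-n-1}}\ \ (k\ge1).
\end{equation}
Then $\beta\le1/(16\sqrt n)$. For $k\ge1$ we have $t_k\le\beta t_{k-1}$ and $\sum_{l\ge k}t_l\le2t_k$.

Let $D$ be the set of the $2n$ signed coordinate vectors. Take $J$ to be the set of sequences $j=(j_1,j_2,\ldots)$ in $D$, and put $p_j=\sum_{l\ge1}t_lj_l$.

\emph{The oracle.} We construct a sequence $w\in J$ with partial sums $c^k=\sum_{l=1}^kt_lw_l$. Put $c^0=0$ and $\ell_0(x)=1+x_1$. When the method announces $z^k$, choose an affine function $\ell_k$ with unit gradient that vanishes at the at most $n$ points $z^i$, $\max\{1,k-n+1\}\le i\le k$. Some component of $\nabla\ell_k$ has absolute value at least $1/\sqrt n$. Hence $w_k\in D$ can be chosen so that
\begin{equation}\label{eq:choice}
|\ell_k(c^k)|\ge t_k/\sqrt n .
\end{equation}
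This also holds for $k=0$. For $k\ge1$, define
\[
R_k=\frac{t_{k-n-1}}{4\sqrt n},\qquad
\varphi_k(x)=\kappa R_k^3\,\psi\Bigl(\frac{\ell_{k-1}(x)}{R_k}\Bigr)\chi\Bigl(\frac{x-c^{k-1}}{R_k}\Bigr).
\]
For every $j$ that first differs from $w$ in position $k$, set
\begin{equation}\label{eq:hard}
g_j(x)=\|x-p_j\|^2-\varphi_k(x).
\end{equation}
The query $z^k$ is answered with the data of $g_j$ if this function has already been defined, and with the data of $\|x-p_j\|^2$ otherwise. After all stages, put $x^*=p_w$ and $g_w(x)=\|x-x^*\|^2$. Property (a) follows from the choice of $\kappa$ and from $R_k\le1$.

\emph{Consistency.} Let $i\ge0$, and let $y$ be $x^*$ or a centre $c^l$ with $l\ge i$. Then $\|y-c^i\|\le2t_{i+1}\le t_i/(2\sqrt n)$. By \eqref{eq:choice} and $\ell_i(z^i)=0$,
\begin{equation}\label{eq:far}
|\ell_i(y)|\ge\frac{t_i}{2\sqrt n}\quad(i\ge0),\qquad\|z^i-y\|\ge\frac{t_i}{2\sqrt n}\quad(i\ge1).
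\end{equation}
Now let $1\le i<k$. If $i\ge k-n$, then $\ell_{k-1}(z^i)=0$, and $\psi(0)=\psi'(0)=0$. If $i\le k-n-1$, then $\|z^i-c^{k-1}\|\ge2R_k$ by \eqref{eq:far}, so $\varphi_k$ vanishes near $z^i$. In both cases $\varphi_k(z^i)=0$ and $\nabla\varphi_k(z^i)=0$. Every answer is therefore correct for the final problem.

\emph{Feasibility and growth.} We have $\|x^*-c^{k-1}\|\le2t_k\le R_k/2$, so the cutoff in $\varphi_k$ equals $1$ at $x^*$. Put $\tau=t_{k-1}/t_{k-n-1}\in(0,1]$. By \eqref{eq:far}, $|\ell_{k-1}(x^*)|/R_k\ge\tau$. The function $\psi$ is even and increasing on $[0,\infty)$, and $\psi(\tau)\ge\tau^2/2$. Hence
\[
\varphi_k(x^*)\ge\frac{\kappa R_k^3\tau^2}{2}=\frac{\kappa\,t_{k-n-1}t_{k-1}^2}{128\,n^{3/2}}=16t_k^2 .
\]
If $j$ first differs from $w$ in position $k$, then $\|x^*-p_j\|\le4t_k$, and so $g_j(x^*)\le0$. Also $g_w(x^*)=0$ and $\|x^*\|\le2t_1<1$. Thus $x^*$ is feasible, and $\Psi\ge g_w$ proves (b).

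\emph{The rate.} Put $A_k=-\ln t_k+2\ln(1/\beta)$. By \eqref{eq:scales}, $A_k=A_{k-1}+\frac12A_{k-n-1}$ for $k\ge1$. Induction from the indices $-n,\ldots,0$ gives $A_k\le2\ln(1/\beta)\,\omega_n^{\,k+n}$. Now (c) follows from \eqref{eq:far} with $y=x^*$.

For the finite version, take $J=D^T$ and stop all sums and stages at $T$. Every estimate remains valid.

If Hessians are returned, use instead
\[
t_k=\beta t_{k-1}^{3/2},\qquad R_k=\frac{t_{k-1}}{4\sqrt n},\qquad\varphi_k(x)=\kappa R_k^3\chi\Bigl(\frac{x-c^{k-1}}{R_k}\Bigr).
\]
Then \eqref{eq:far} still holds, and it shows that $\varphi_k$ vanishes near every earlier query. Moreover, $\varphi_k(x^*)=\kappa R_k^3\ge16t_k^2$ and $A_k=\frac32A_{k-1}$. The remaining steps are unchanged.\qed
\end{proof}

\begin{corollary}[Worst-case evaluation complexity]\label{cor:complexity}
Fix $n\ge1$, $M\ge3$, $L\ge1$, and $0<\mu\le1$. Consider all problems \eqref{eq:problem} with $X=B(0,1)$ that satisfy (Q2) and satisfy Assumption~\ref{ass:smooth} on all of $\mathbb R^n$. Let $N(\varepsilon)$ be the least number of evaluations with which a deterministic first-order method can return a point within $\varepsilon$ of $x^*$ on every such problem. Then
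\[
N(\varepsilon)=\frac{\ln\ln(1/\varepsilon)}{\ln\omega_n}+O(1)\qquad(\varepsilon\downarrow0),
\]
where the constant depends only on $n,M,L,\mu$. The same formula holds if $J$ is required to be finite but its size is unrestricted.
\end{corollary}

\begin{proof}
For the lower bound, regard the output after $N$ evaluations as $z^{N+1}$ and apply Theorem~\ref{thm:lower} with $T=N+1$.

For the upper bound, put $\gamma=2\mu$ and $\Delta=\gamma/(600nL)$. First evaluate on a finite $h$-net of $X$. At each net point form the lower models \eqref{eq:model} with matrix $-MI$, and let $z$ solve \eqref{eq:relax_sub} with all these models. As in Theorem~\ref{thm:relaxation}(i),
\[
\mu\|z-x^*\|^2\le\Psi(z)\le(M+Lh/2)h^2 .
\]
Choose $h$ so that this gives $\|z-x^*\|\le\Delta/2$.

Next, $n+1$ evaluations give forward differences of all gradients at $z$ with spacing $h'$. Their symmetrizations differ from the Hessians by at most $\sqrt nLh'/2$. Choose $h'$ so that this error is $\gamma/64$, and subtract $(\gamma/64)I$. The resulting matrices $C_j^0$ satisfy \eqref{eq:sandwich} at $x^0=z$ with $\sigma=-1$ and $U_0=(\gamma/32)I$. The proofs of Section~\ref{sec:convergence} apply to this initialization, since they use only \eqref{eq:sandwich} at $k=0$ and $U_0\preceq2MI$. So far $O(1)$ evaluations have been made.

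Run the relaxation variant with $\mathcal I_k=\{k\}$ on $X\cap B(z,\Delta/2)$. This set contains $x^*$ and lies in $B(x^*,\Delta)$, so \eqref{eq:criterion} holds from $k=0$ by \eqref{eq:one_step}. If all steps before $k$ are regular, then $\sum_{i\le k}r_i\le4\Delta$. Hence no restart occurs, and
\[
u_k\le\frac{\gamma}{32}+2\sum_{i\le k}\delta_i\le\frac{\gamma}{32}+8L\Delta\le\frac{\gamma}{16}.
\]
By induction every step is regular. Proposition~\ref{prop:rate}(ii) applies with $k_0=0$ and gives the bound. If the method stops, it stops at $x^*$, and the proof of that estimate applies to all preceding iterates.\qed
\end{proof}

\begin{remark}[The cost of omitting Hessians]
With $C_j^k=\nabla^2g_j(x^k)$, inequality \eqref{eq:one_step} holds with $u_k=Lr_k$ and gives local order $3/2$. This matches the last statement of Theorem~\ref{thm:lower}. On the class of Corollary~\ref{cor:complexity}, one evaluation with Hessians is thus worth $\ln(3/2)/\ln\omega_n$ first-order evaluations as $\varepsilon\downarrow0$. For large $n$, this ratio is asymptotic to $n\ln(3/2)/\ln n$.
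\end{remark}

\begin{remark}[Scope of the lower bound]
The hard problem can also be posed as minimizing $t$ subject to $g_j(x)\le t$. Thus the bound $\omega_n$ persists for convex programs with a Slater point in $n+1$ variables. The number of constraints in Theorem~\ref{thm:lower} is infinite or grows with the required accuracy. The theorem does not exclude a higher asymptotic order on an individual problem with finitely many constraints.
\end{remark}

\section{Conclusion and Future Scope}\label{sec:conclusion}

Under the growth conditions (Q1) or (Q2), and with known smoothness constants, separate shifted SR1 models preserve the superlinear convergence of SQCQP without any Hessian evaluation or constraint qualification. All curvature errors are bounded by one matrix, so the guaranteed order $\omega_n$ does not depend on the number of constraints. When that number is unrestricted, no deterministic first-order method can guarantee a higher order under (Q2).

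Several questions remain open. The analysis uses exact objective gradients and does not cover the variance-reduced estimator or the unshifted update of \cite{tiwari2026}. It would be useful to estimate $M$ and $L$ adaptively and to replace the global subproblem solutions in Theorem~\ref{thm:relaxation} by cheaper ones. We also do not know whether a randomized method can exceed the order $\omega_n$.

\end{document}
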